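# MDPs with a State Sensing Cost: Truncation by Entropy and the Optimal Planning Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent controls a Markov decision process with discount factor $\alpha$ and pays $k$ whenever it observes the state. Kapoor and Nair showed that allowing at most $N$ consecutive blind actions loses at most $\alpha^Nk/(1-\alpha)$. This yields a planner that is exponential in the effective horizon. We truncate by code length instead of by depth. For every discount factor, we compute a policy and a lower bound on the optimal value that differ by at most $\varepsilon$ per step, in time $\exp(kh/\varepsilon)$ up to polynomial factors. Here $h\le\ln|A|$ is the largest entropy rate of a fully observed policy whose regret is at most $k$ per step. Under the Strong Exponential Time Hypothesis, this exponent is optimal, including its leading constant. We also find the exact worst-case loss of truncation by depth, and we strengthen the optimality test and the a posteriori bound of Kapoor and Nair.

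## 1 Introduction

In a Markov decision process (MDP), the controller knows the current state at no charge. A clinician who orders a test, or a robot that powers a sensor, has to pay for this knowledge. Such an agent acts blindly for a while, buys an observation, and starts again. Planning then means choosing a sequence of blind actions for each observed state, and there are infinitely many candidates.

Kapoor and Nair (2026) analyse the finite MDP that permits at most $N$ consecutive blind actions. To guarantee a loss of $\varepsilon$ per step, their bound requires $N\approx\ln(k/\varepsilon)/(1-\alpha)$, and the truncated MDP has more than $|A|^N$ states. We ask how much computation this accuracy really requires. Our contributions are the following.

- We show that the worst-case loss at depth $N$ is exactly $\alpha^Nk/(1-\alpha^{N+1})$. This is at most $k/(N+1)$ per step for every $\alpha$. We also give a lower bound on the optimal value that dominates those of Kapoor and Nair on every instance (Theorem 4.2).
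- Our main result is an algorithm, Entropy-Guided Truncation (EGT), that certifies accuracy $\varepsilon$ per step in time $\exp(kh/\varepsilon)$ times a polynomial (Theorem 4.5). It needs no assumption on mixing, on the horizon or on the range of the costs. When $h<\ln|A|$ and $\alpha$ is near one, it is exponentially faster than depth truncation, even with the sharp bound.
- We prove that replacing $kh/\varepsilon$ by $(1-\eta)kh/\varepsilon$, for any $\eta>0$, would refute the Strong Exponential Time Hypothesis (SETH). This holds for each fixed number of actions and each fixed rational sensing cost (Theorem 4.7).

**Related Literature.** The model goes back to Hansen (1994), and Nam et al. (2021) call it an ACNO-MDP. Krale et al. (2023) show that their act-then-measure heuristic loses at most $k/(1-\alpha)$, and that this is tight for the heuristic. The closest results to ours, and the best truncation guarantees we know of, are those of Kapoor and Nair, restated in Section 2. Hansen et al. (1996) prune blind sequences at which the value of information exceeds its cost. We use their inequality in Theorem 4.4(c), and our optimality test is close in spirit to their rule.

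Bounding the optimal value by granting free observations is a standard device. Zubek and Dietterich (2000) reveal the state every second step, and Krale et al. (2025) reveal it after a delay. Cutting a tree at a probability threshold is the idea behind Tunstall codes (Tunstall, 1967) and Levin tree search (Orseau et al., 2018). Our code lengths come from the soft Bellman equation (Ziebart, 2010). Effective branching factors also govern optimistic planning (Hren and Munos, 2008). Our hardness proof builds on the hidden random clause of Papadimitriou and Tsitsiklis (1987), and our undecidability proof uses probabilistic automata, as do Madani et al. (2003). The new elements are the accounting that charges forced observations to code length, and the reduction that matches the resulting exponent.

## 2 Problem Formulation

**Baseline MDP:** Let $\mathcal M=(\mathcal S,A,\mathcal T,\mathcal C,\alpha)$ be a finite discounted cost MDP with $q=|A|\ge2$ actions and $\alpha\in(0,1)$. Action $a$ has transition matrix $\mathcal T(a)$ and cost vector $\mathcal C(a)$. The optimal value and action-value functions are $V^*$ and $Q^*$. The *regret* of action $a$ in state $s$ is
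$$\Delta(s,a)=Q^*(s,a)-V^*(s)\ge0 .$$

**MDP with state sensing cost:** The agent knows $X_0$. At time $t$ it chooses $A_t$ and incurs $\mathcal C(X_t,A_t)$. It also chooses either to *sense*, paying $k>0$ at time $t$ to see $X_{t+1}$, or to stay *blind*. It receives no other information.

This defines an MDP $\mathcal M_k$ with states $\tilde s=(j,w)$. Here $j\in\mathcal S$ is the last observed state and $w=a_1\cdots a_n$ is the word of blind actions played since. Given everything the agent has seen, the current state has law
$$\mathcal B(j,w)=e_j\mathcal T(a_1)\cdots\mathcal T(a_n).$$
States with an empty word are *roots*. A *run* consists of the steps from a root up to and including the next sensing action.

We write $V_k^*$ for the optimal value of $\mathcal M_k$. Value vectors are indexed by roots unless stated otherwise, and inequalities between them hold entrywise. A policy $\pi$ is **$\varepsilon$-optimal** if $(1-\alpha)(V^\pi-V_k^*)\le\varepsilon$. Thus $\varepsilon$ is a loss per step. Sensing at every step and acting optimally for $\mathcal M$ has value $V^*+k/(1-\alpha)$, so it is $k$-optimal.

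**Known guarantees:** For $v\in\mathbb R^{\mathcal S}$ and $w=a_1\cdots a_n$, set
$$F(j,w;v)=\sum_{t=1}^{n}\alpha^{t-1}\mathcal B(j,a_1\cdots a_{t-1})\,\mathcal C(a_t)+\alpha^n\mathcal B(j,w)\,v,\qquad \mu_N(j;v)=\min_{|w|=N+2}F(j,w;v).$$
Let $V_N$ be the optimal value when at most $N$ consecutive blind actions are allowed. Theorems 4.2 and 4.4 of Kapoor and Nair state, respectively, that
$$V_N-V_k^*\le\frac{\alpha^Nk}{1-\alpha},\tag{1}$$
$$V_N-V_k^*\le E_N^+,\qquad E_N:=\max_j\,[V_N(j)-\mu_N(j;V^*)].\tag{2}$$
Here $x^+=\max\{x,0\}$, and $E_N$ is their $\epsilon_N$. In particular, $E_N\le0$ certifies that depth $N$ is exact.

## 3 Entropy-Guided Truncation

**Trees.** A *tree* is a finite set $\mathcal G$ of states of $\mathcal M_k$ that contains the roots and is closed under taking prefixes. A state $(j,w)\in\mathcal G$ and an action $a$ form an *exit* if $(j,wa)\notin\mathcal G$.

For $p\in\{0,k\}$, let $\mathcal M^p_{\mathcal G}$ be the finite MDP on $\mathcal G$ that agrees with $\mathcal M_k$ except at exits. At an exit, sensing is compulsory and costs $p$. We denote the optimal value by $V_{\mathcal G}$ when $p=k$, and by $W_{\mathcal G}$ when $p=0$. For the full tree $\mathcal S_N=\{(j,w):|w|\le N\}$, these values are written $V_N$ and $W_N$.

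**Codes.** For $\beta\ge0$ and $U\in\mathbb R^{\mathcal S}$, define
$$\ell(s,a)=\beta\Delta(s,a)+U(s)-\alpha(\mathcal T(a)U)(s).$$
We call $(\beta,U)$ a *code* if it satisfies Kraft's inequality,
$$\sum_{a\in A}e^{-\ell(s,a)}\le1\qquad\text{for every }s.\tag{3}$$
This forces $\ell\ge0$. For $r>0$, the *rate* of a code and the best possible rate are
$$\bar h(r)=\beta r+(1-\alpha)\max_sU(s),\qquad h(r)=\inf_{\text{codes}}\bar h(r).$$
The code with $\beta=0$ and $U\equiv\ln q/(1-\alpha)$ shows that $h(r)\le\ln q$.

The quantity $h(r)$ has an interpretation, which the proofs do not need. For fixed $\beta$, the least $U$ satisfying (3) solves the soft Bellman equation with reward $-\beta\Delta$. By Lagrangian duality, $h(r)$ is the largest discounted average action entropy in $\mathcal M$, over initial laws and randomized policies whose discounted average regret is at most $r$.

Write $\ell(a)$ for the column $\ell(\cdot,a)$. The *code length* of a state is
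$$\lambda(j,a_1\cdots a_n)=\sum_{t=1}^n\mathcal B(j,a_1\cdots a_{t-1})\,\ell(a_t).$$
Since $\ell\ge0$, the set $\mathcal G_{N,R}=\{\tilde s\in\mathcal S_N:\lambda(\tilde s)\le R\}$ is a tree for every $R\ge0$.

Finally, call $r>0$ a *valid budget* if $V_k^*\le V^*+r/(1-\alpha)$. The choice $r=k$ is always valid. The value of a good heuristic policy can supply a smaller one.

> **Algorithm 1: Entropy-Guided Truncation (EGT)**
>
> **Input:** $\mathcal M$, $k$, an accuracy $\varepsilon>0$, and a valid budget $r$ (by default $r=k$).
>
> 1. Find a rational code with $\bar h(r)\le h(r)+\varepsilon/k$.
> 2. Set $R=1+k\bar h(r)/\varepsilon$, $N=\lceil kR/\varepsilon\rceil$ and $\mathcal G=\mathcal G_{N,R}$.
> 3. Solve $\mathcal M^k_{\mathcal G}$ and $\mathcal M^0_{\mathcal G}$.
>
> **Output:** An optimal policy of $\mathcal M^k_{\mathcal G}$, listed as one word per root, its value $V_{\mathcal G}$, and the lower bound $W_{\mathcal G}$.

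### 3.1 Walkthrough of EGT

**Line 1.** A good policy of $\mathcal M_k$ has regret at most $r$ per step. The terms involving $U$ telescope along a trajectory, so such a policy accumulates code length at rate at most $\bar h(r)$.

**Line 2.** The policy therefore needs about $R/\bar h(r)$ steps, on average, to cross the threshold $R$. The observations forced at these crossings cost about $k\bar h(r)/R$ per step. Kraft's inequality leaves room for only $e^R$ words of each length below the threshold.

**Line 3.** The two finite MDPs differ only in whether forced observations are charged. Their values are therefore close, and they enclose $V_k^*$.

## 4 Solving $\mathcal M_k$ with Sharp Guarantees

All proofs are in Appendix A. We start with a bound that holds for every tree.

**Lemma 4.1.** *For every tree $\mathcal G$, we have $V^*\le W_{\mathcal G}\le V_k^*\le V_{\mathcal G}$. If $\sigma$ is optimal for $\mathcal M^0_{\mathcal G}$, then at every root $j$,*
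$$V_{\mathcal G}(j)-W_{\mathcal G}(j)\le k\,\mathbb E_j^\sigma\sum_{t\ge0}\alpha^t\,\mathbf 1\{\text{an exit occurs at time }t\}.$$

### 4.1 Analysis of truncation by depth

Define
$$\delta_N=\frac{\alpha^Nk}{1-\alpha^{N+1}},\qquad E'_N=\max_j\,[V_N(j)-\mu_N(j;V_N)].$$

**Theorem 4.2.** *Let $N\ge0$.*

*(a) We have $V_N-V_k^*\le V_N-W_N\le\delta_N$. For every $\alpha$, $k$ and $N$, some instance has $V_N-V_k^*=\delta_N$.*

*(b) We have $E_N'\le E_N$ and*
$$V_N-V_k^*\le V_N-W_{N+1}\le\min\Big\{E_N^+,\ \frac{(E_N')^+}{1-\alpha^{N+2}}\Big\}.$$
*In particular, depth $N$ is exact whenever $E'_N\le0$.*

Part (a) improves (1) by the factor $1+\alpha+\dots+\alpha^N$. It gives
$$(1-\alpha)\delta_N=\frac{k\alpha^N}{1+\alpha+\dots+\alpha^N}\le\frac k{N+1}.\tag{4}$$
Part (b) improves (2). The test $E'_N\le0$ takes the same work as $E_N\le0$, and Section 5 shows that it can succeed at a far smaller depth. It is still only a sufficient condition. No computable test can be both sufficient and necessary, even at depth zero.

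**Proposition 4.3.** *Fix rational $\alpha\in(0,1)$ and $k>0$. Given a rational baseline MDP, it is undecidable whether $V_0=V_k^*$, that is, whether always sensing is optimal at every root.*

### 4.2 Analysis of truncation by code length

By Theorem 4.2(a), depth truncation needs about $q^{k/\varepsilon}$ states in the worst case when $\alpha$ is near one. The next result shows that much smaller trees can reach the same accuracy.

**Theorem 4.4.** *Fix a code, a valid budget $r$, an integer $N\ge0$ and $R>0$. The tree $\mathcal G=\mathcal G_{N,R}$ has the following properties.*

*(a) $|\mathcal G|\le|\mathcal S|(N+1)e^R$.*

*(b) $\displaystyle V_{\mathcal G}-W_{\mathcal G}\le\delta_N+\frac{k}{1-\alpha}\cdot\frac{\bar h(r)}{R}$.*

*(c) If $R\ge\bar h(k/\alpha)\big(N+\frac1{1-\alpha}\big)$, then $V_{\mathcal G}=V_N$ and $W_{\mathcal G}=W_N$.*

For fixed $R$ the size bound is linear in $N$, so the term $\delta_N$ is cheap to remove. Part (c) says that the depth-$N$ problem can be solved exactly with branching factor $e^{\bar h(k/\alpha)}$ in place of $q$.

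We can now state the main theorem. Inputs are rational, and $I$ denotes their total bit length.

**Theorem 4.5.** *EGT returns a policy with value $V_{\mathcal G}$ and a vector $W_{\mathcal G}$ such that*
$$W_{\mathcal G}\le V_k^*\le V_{\mathcal G}\le W_{\mathcal G}+\frac{\varepsilon}{1-\alpha}.$$
*It can be implemented deterministically in time*
$$\exp\!\big(k\,h(r)/\varepsilon\big)\cdot\mathrm{poly}(I,k/\varepsilon).$$

To make the exponent explicit, let
$$H_q(x)=x\ln(q-1)-x\ln x-(1-x)\ln(1-x)\qquad\text{for }0<x\le1-1/q,$$
and let $H_q(x)=\ln q$ for larger $x$. Say that $\mathcal M$ has *gap* $g>0$ if, in each state, all actions but one have regret at least $g$.

**Corollary 4.6.** *If $\mathcal M$ has gap $g$, then $h(r)\le H_q(r/g)$. Consequently, for $k\le g/2$ and $c\ge1$, EGT achieves accuracy $\varepsilon=k^2/(cg)$ in time $(eqg/k)^{c}\,\mathrm{poly}(I,cg/k)$.*

A loss of second order in the sensing cost is thus attainable in time polynomial in $g/k$. Depth truncation needs about $q^{cg/k}$ states for the same guarantee as $\alpha\to1$.

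### 4.3 Optimality of the exponent

SETH (Impagliazzo and Paturi, 2001) implies that, for every $\gamma>0$, satisfiability of CNF formulas with $n$ variables and $m$ clauses cannot be decided in time $2^{(1-\gamma)n}\mathrm{poly}(n,m)$.

Call a baseline MDP *unit-gap* if, in each state, one action costs $0$ and all others cost $1$. By Corollary 4.6, EGT solves these instances in time $\exp(kH_q(k)/\varepsilon)$ times a polynomial.

**Theorem 4.7.** *Fix $q\ge2$, a rational $k>0$ and $\eta\in(0,1)$. Suppose an algorithm takes a unit-gap MDP with $q$ actions, a root $j$ and an accuracy $\varepsilon$, and returns an interval of length $\varepsilon$ containing $(1-\alpha)V_k^*(j)$ in time*
$$\exp\!\big((1-\eta)\,kH_q(k)/\varepsilon\big)\cdot\mathrm{poly}\big(I,1/\varepsilon,1/(1-\alpha)\big).$$
*Then CNF satisfiability can be decided in time $2^{(1-\eta/2)n}\mathrm{poly}(n,m)$, so SETH fails. The same holds if the algorithm instead returns an $\varepsilon$-optimal policy as one word per root.*

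As $k$ varies, the values $H_q(k)$ are dense in $[0,\ln q]$. The exponent of Theorem 4.5 is therefore matched across its whole range.

## 5 Numerical Illustrations

The figures in this section come from evaluating the bounds, not from simulation.

**Two-state example.** Let $\mathcal S=A=\{0,1\}$ and $\mathcal C(s,a)=\mathbf 1\{a\ne s\}$, and let every transition be uniform. Take $k=1/8$ and $\alpha\ge1/2$. Then $V^*=0$, $V_0=k/(1-\alpha)$ and $E_0'=(1-3\alpha)/8<0$. Our test therefore succeeds at depth zero. On the other hand,
$$(1-\alpha)E_N=\tfrac18-\tfrac\alpha2\,(1-\alpha^{N+1}),$$
so the test in (2) fails unless $N+1\ge 1/(4(1-\alpha))$.

**Tree sizes.** Consider any MDP with four actions and gap $1$, with $k=0.01$ and $\alpha=0.99$. Since $H_4(0.01)<0.067$, a code of rate $0.067$ is available. The table gives the number of states per root that each guarantee calls for.

| Guarantee | $\varepsilon=10^{-3}$ | $\varepsilon=10^{-4}$ |
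|---|---|---|
| Bound (1) | $N=230$, over $10^{138}$ | $N=459$, over $10^{276}$ |
| Theorem 4.2(a) | $N=9$, about $3.5\times10^5$ | $N=69$, over $10^{41}$ |
| Theorem 4.4(a), (b) | $N=17$, $R=1.67$, under $100$ | $N=770$, $R=7.7$, under $1.8\times10^6$ |

## 6 Discussion and Conclusion

Planning with a sensing cost to accuracy $\varepsilon$ per step takes time $\exp(kh(k)/\varepsilon)$ times a polynomial, whatever the discount factor. Under SETH, the constant in this exponent cannot be reduced. The algorithm also returns a lower bound on $V_k^*$, which determines the suboptimality of any other policy to within $\varepsilon$ per step.

The matching lower bound is conditional and concerns the worst case. Its instances have a number of states and an effective horizon that grow with $1/\varepsilon$. We do not claim that EGT is optimal when either of these is held fixed.

## References

- H. Gimbert and Y. Oualhadj. Probabilistic automata on finite words: decidable and undecidable problems. *ICALP*, 2010.
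- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- E. A. Hansen. Cost-effective sensing during plan execution. *AAAI*, 1994.
- E. A. Hansen, A. G. Barto and S. Zilberstein. Reinforcement learning for mixed open-loop and closed-loop control. *NIPS*, 1996.
- J.-F. Hren and R. Munos. Optimistic planning of deterministic systems. *EWRL*, 2008.
- R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences* 62, 2001.
- V. Kapoor and J. Nair. MDPs with a state sensing cost. *AISTATS*, PMLR 300:1648–1656, 2026. arXiv:2505.03280.
- M. Krale, T. D. Simão and N. Jansen. Act-then-measure: reinforcement learning for partially observable environments with active measuring. *ICAPS*, 2023.
- M. Krale, W. Koops, S. Junges, T. D. Simão and N. Jansen. Tighter value-function approximations for POMDPs. *AAMAS*, 2025.
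- O. Madani, S. Hanks and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147, 2003.
- H. A. Nam, S. L. Fleming and E. Brunskill. Reinforcement learning with state observation costs in action-contingent noiselessly observable Markov decision processes. *NeurIPS*, 2021.
- L. Orseau, L. Lelis, T. Lattimore and T. Weber. Single-agent policy tree search with guarantees. *NeurIPS*, 2018.
- C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research* 12, 1987.
- A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.
- M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
- B. P. Tunstall. *Synthesis of Noiseless Compression Codes*. PhD thesis, Georgia Institute of Technology, 1967.
- B. D. Ziebart. *Modeling Purposeful Adaptive Behavior with the Principle of Maximum Causal Entropy*. PhD thesis, Carnegie Mellon University, 2010.
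- V. B. Zubek and T. Dietterich. A POMDP approximation algorithm that anticipates the need to observe. *PRICAI*, 2000.

## Appendix A: Proofs

A discounted MDP with countably many states, finitely many actions and bounded costs has a deterministic stationary policy that is optimal at every state, among all history-dependent policies (Puterman, 1994). Optimal policies below are of this kind.

Let $X_0$ have law $b$. Under any policy and for any $v\in\mathbb R^{\mathcal S}$, the sum $\mathbb E\sum_t\alpha^t[v(X_t)-\alpha(\mathcal T(A_t)v)(X_t)]$ telescopes to $bv$. Taking $v=V^*$ and $v=U$ gives
$$\mathbb E\sum_t\alpha^t\mathcal C(X_t,A_t)=bV^*+\mathbb E\sum_t\alpha^t\Delta(X_t,A_t),\tag{5}$$
$$\mathbb E\sum_t\alpha^t\ell(X_t,A_t)=bU+\beta\,\mathbb E\sum_t\alpha^t\Delta(X_t,A_t).\tag{6}$$

Call a nonempty word $w$ *admissible at $j$* if $(j,w')\in\mathcal G$, where $w'$ is $w$ without its last letter. Set $\kappa(j,w)=k$ if $(j,w)\in\mathcal G$, and $\kappa(j,w)=p$ otherwise. Unrolling the Bellman equation over one run shows that the optimal value $J$ of $\mathcal M^p_{\mathcal G}$ satisfies, on roots,
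$$J(j)=\min_{w\text{ admissible at }j}\big[F(j,w;J)+\alpha^{|w|-1}\kappa(j,w)\big].\tag{7}$$
The right side is a monotone $\alpha$-contraction in $J$. Hence the solution is unique, and minimizing words define a policy that is optimal from every root.

### A.1 Proof of Lemma 4.1

Regrets and sensing charges are nonnegative, so (5) gives $V^*\le W_{\mathcal G}$. Every policy of $\mathcal M^k_{\mathcal G}$ can be played in $\mathcal M_k$ at the same cost, so $V_k^*\le V_{\mathcal G}$.

Let $\pi$ be optimal for $\mathcal M_k$. An agent in $\mathcal M^0_{\mathcal G}$ can run $\pi$ while passing it only the observations that $\pi$ requests. The law of $(X_t,A_t)_{t\ge0}$ is unchanged. Each requested observation costs at most $k$, and each additional one is free. This history-dependent policy costs at most $V_k^*$, so $W_{\mathcal G}\le V_k^*$.

Finally, play $\sigma$ in $\mathcal M^k_{\mathcal G}$. The transitions are the same as in $\mathcal M^0_{\mathcal G}$, and the cost is larger by $k$ at each exit. This gives the last bound. ∎

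### A.2 Proof of Theorem 4.2

(a) An exit from depth $N$ ends a run of $N+1$ steps. Runs are disjoint, so the $i$th such exit occurs no earlier than time $i(N+1)-1$. On every trajectory,
$$k\sum_t\alpha^t\mathbf 1\{\text{exit from depth }N\text{ at time }t\}\le k\sum_{i\ge1}\alpha^{i(N+1)-1}=\delta_N.\tag{8}$$
The tree $\mathcal S_N$ has no other exits, so Lemma 4.1 gives the bound.

For equality, take one state, with one action of cost $0$ and all others of cost $1$. Then $V_k^*=0$. In the truncated problem, the $i$th sensing action occurs no later than time $i(N+1)-1$. Hence $V_N\ge\delta_N$.

(b) The function $\mu_N(j;\cdot)$ is monotone and $V_N\ge V^*$, so $E'_N\le E_N$.

Write $W=W_{N+1}$ and $d=\max_j(V_N-W)(j)\ge0$. For a root $j$, let $w$ attain the minimum in equation (7) for $W$. There are two cases.

1. If $|w|\le N+1$, then $w$ has price $k$ in the equations for both $W$ and $V_N$. Subtracting gives $(V_N-W)(j)\le\alpha^{|w|}\mathcal B(j,w)(V_N-W)\le\alpha d$.
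2. If $|w|=N+2$, then $W(j)=\mu_N(j;W)$.

Suppose $d>0$, and let $j$ attain the maximum. Case 1 is then impossible, so $d=V_N(j)-\mu_N(j;W)$. Since $W\ge V^*$, we get $d\le E_N$. Since $W\ge V_N-d$, we also get $d\le E_N'+\alpha^{N+2}d$. ∎

**Note.** Appendix E of Kapoor and Nair refines (2) to
$$V_k^*(j)\ge\min\Big\{\mu_N(j;V^*),\ V_N(j)-\alpha\max_{s\ne j}\,[V_N(s)-\mu_N(s;V^*)]^+\Big\}.$$
The value $W(j)$ dominates this bound too. In case 2 it is at least the first term. In case 1 it is at least the second, because either $d=0$, or $d$ is attained at a root $s\ne j$ that falls under case 2.

### A.3 Proof of Proposition 4.3

It is undecidable whether a rational probabilistic automaton accepts some word with probability greater than $1/2$ (Paz, 1971; see Gimbert and Oualhadj, 2010). Take such an automaton, with state set $Y$ and accepting set $Y_+$. Put $c=k/\alpha$.

The baseline MDP has a state $o$ and states $(y,z)\in(Y\cup\{\bot\})\times\{0,1\}$. The bit $z$ is redrawn uniformly and independently at every transition. The actions are the letters of the automaton and two guesses, one for each value of $z$.

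- At $o$, every action costs $0$ and draws $y$ from the initial law of the automaton.
- Elsewhere, a letter costs $c$ and updates $y$ as in the automaton, leaving $\bot$ fixed.
- Elsewhere, a guess sets $y$ to $\bot$. A correct guess costs $0$. A wrong guess costs $0$ if $y\in Y_+$, costs $4c$ if $y\in Y\setminus Y_+$, and costs $2c$ if $y=\bot$.

Here $V^*=0$ and $V_0=k/(1-\alpha)$. Playing $w$ from $j$, sensing at its last step and then always sensing is no better than $V_0(j)$ exactly when
$$F(j,w;0)\ge c\sum_{t=1}^{|w|-1}\alpha^t.\tag{9}$$
If (9) fails for some $j$ and $w$, then $V_0\ne V_k^*$. If it always holds, then $V_0$ solves (7) for every $\mathcal S_N$ with $p=k$. In that case $V_0=V_N\to V_k^*$.

Along a blind word, the expected cost at each time $t\ge1$ is exactly $c$, with at most one exception. The exception is a guess made while $y\in Y$, whose expected cost is $2c\Pr(y\notin Y_+)$.

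From a root other than $o$, the exception can occur at $t\ge1$ only if the first action is a letter. That letter costs $c$ at time $0$, which covers any shortfall, so (9) holds. From $o$, inequality (9) holds for all $w$ if and only if no word is accepted with probability greater than $1/2$. ∎

### A.4 Proof of Theorem 4.4

(a) For every probability vector $b$, Jensen's inequality and (3) give
$$\sum_ae^{-b\ell(a)}\le\sum_sb(s)\sum_ae^{-\ell(s,a)}\le1.$$
By induction on $n$, we have $\sum_{|w|=n}e^{-\lambda(j,w)}\le1$ for every root $j$. So at most $e^R$ words of each length satisfy $\lambda(j,w)\le R$.

(b) Let $\sigma$ be optimal for $\mathcal M^0_{\mathcal G}$ and start it at root $j$. By (5), Lemma 4.1 and the validity of $r$,
$$\mathbb E\sum_t\alpha^t\Delta(X_t,A_t)\le W_{\mathcal G}(j)-V^*(j)\le\frac r{1-\alpha}.$$
Let $\tilde s_t$ be the state of $\mathcal M^0_{\mathcal G}$ at time $t$, and put $\ell_t=\mathcal B(\tilde s_t)\ell(A_t)\ge0$. This is the conditional expectation of $\ell(X_t,A_t)$ given the agent's information. Hence (6) gives
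$$\mathbb E\sum_t\alpha^t\ell_t\le U(j)+\frac{\beta r}{1-\alpha}\le\frac{\bar h(r)}{1-\alpha}.\tag{10}$$

By the count in (8), exits from depth $N$ contribute at most $\delta_N$ to the bound in Lemma 4.1. Consider an exit from a smaller depth at time $t$, ending a run that began at time $t_0$. The word of this run has length at most $N$ but lies outside $\mathcal G$. Its code length $\sum_{\tau=t_0}^t\ell_\tau$ therefore exceeds $R$, and so
$$\alpha^t\le\frac1R\sum_{\tau=t_0}^t\alpha^\tau\ell_\tau .$$
Runs are disjoint, so the discounted number of these exits is at most $R^{-1}\sum_\tau\alpha^\tau\ell_\tau$. Taking expectations and applying (10) and Lemma 4.1 proves (b).

(c) Fix $p\in\{0,k\}$. Let $J$ and $\sigma$ be the optimal value function and an optimal policy of either $\mathcal M^p_{\mathcal G}$ or $\mathcal M^p_{\mathcal S_N}$, now defined on all states of the tree. Always sensing is allowed, so $J\le V^*+k/(1-\alpha)$ on roots.

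Consider the first $n\le N$ steps of a run of $\sigma$. Let the states be $\tilde s_0=j,\dots,\tilde s_{n-1}$, the beliefs $b_t=\mathcal B(\tilde s_t)$, and the actions $a_0,\dots,a_{n-1}$. For $1\le t<n$, playing $a_{t-1}$ blindly was at least as good as playing it and sensing. Thus
$$\alpha J(\tilde s_t)\le k+\alpha\sum_sb_t(s)J(s)\le\alpha\,b_tV^*+\frac k{1-\alpha}.$$
It follows that $J(\tilde s_t)-b_tV^*\le k/(\alpha(1-\alpha))$, and this also holds for $t=0$.

Apply (5) and (6) to $\sigma$ started at $\tilde s_t$. Since $\ell\ge0$, we may drop all terms after step $n-1$ and obtain
$$D_t:=\sum_{\tau=t}^{n-1}\alpha^{\tau-t}b_\tau\ell(a_\tau)\le\max_s U(s)+\frac{\beta k}{\alpha(1-\alpha)}=\frac{\bar h(k/\alpha)}{1-\alpha}.$$
With $D_n=0$, we have $b_t\ell(a_t)=D_t-\alpha D_{t+1}$. Summing over $t$,
$$\lambda(j,a_0\cdots a_{n-1})=D_0+(1-\alpha)\sum_{t=1}^{n-1}D_t\le\bar h(k/\alpha)\Big(\frac1{1-\alpha}+n-1\Big)\le R.$$

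So every initial segment of a run of $\sigma$ either lies in $\mathcal G$ or has length $N+1$. In the first case its last step is an exit of neither tree, and in the second it is an exit of both. Therefore $\sigma$ can be played from the roots in both MDPs at the same cost. This applies to the optimal policy of each of the two MDPs, so their root values agree. ∎

### A.5 Proof of Theorem 4.5

**Accuracy.** By Theorem 4.4(b), inequality (4) and the choices in Line 2,
$$(1-\alpha)(V_{\mathcal G}-W_{\mathcal G})\le\frac k{N+1}+\frac{k\bar h(r)}R\le\frac\varepsilon R+\frac{\varepsilon(R-1)}R=\varepsilon.$$
The remaining inequalities come from Lemma 4.1.

For the running time we use two consequences of the ellipsoid method (Grötschel et al., 1988, Chapters 4 and 6).

- (E1) Suppose a convex function can be evaluated to any number of bits in polynomial time, and its Lipschitz constant is at most exponential in the input size. Then it can be minimized over a rational box to within $\gamma$, in time polynomial in the input size and $\log(1/\gamma)$.
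- (E2) Suppose a linear program has $D$ variables, and its objective and each of its constraints have bit length at most $\varphi$. Then it can be solved exactly with $\mathrm{poly}(D,\varphi)$ operations and calls to a separation routine, on points of polynomial bit length.

**Line 1.** The rational matrix $\Delta$ is computable in polynomial time by linear programming. For arbitrary $\beta\ge0$ and $U$, define the convex functions
$$\Psi(\beta,U)=\max_s\ln\sum_ae^{-\ell(s,a)},\qquad\Phi(\beta,U)=\beta r+(1-\alpha)\max_sU(s)+\Psi(\beta,U).$$
Adding $c/(1-\alpha)$ to every entry of $U$ adds $c$ to every $\ell(s,a)$. For any $c\ge\Psi$, this produces a code of rate $\Phi+c-\Psi$. Conversely, every code has $\Psi\le0$, so $\Phi$ is at most its rate. Hence $\inf\Phi=h(r)$.

Every code has $U\ge0$. Indeed, at a state minimizing $U$ and an action of zero regret, $0\le\ell(s,a)\le(1-\alpha)\min U$. Since $h(r)\le\ln q<q$, the infimum is unchanged if we restrict to the box $[0,q/r]\times[0,q/(1-\alpha)]^{\mathcal S}$.

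The function $\Phi$ meets the conditions of (E1). To evaluate it, factor out the largest exponential in each sum. Minimize $\Phi$ to within $\varepsilon/(2k)$, and then shift $U$ using a rational $c\in[\Psi,\Psi+\varepsilon/(2k)]$. This yields the required code in time $\mathrm{poly}(I)$.

**Lines 2 and 3.** We have $R\le2+kh(r)/\varepsilon$, so $N\le\mathrm{poly}(I,k/\varepsilon)$. By Theorem 4.4(a),
$$|\mathcal G|\le e^2|\mathcal S|(N+1)\exp(kh(r)/\varepsilon).$$
The operator in (7) is a monotone contraction. Its fixed point is therefore the unique maximizer of $\sum_jv(j)$ subject to
$$v(j)\le F(j,w;v)+\alpha^{|w|-1}\kappa(j,w)\qquad\text{for all }j\text{ and all }w\text{ admissible at }j.$$
This program has $|\mathcal S|$ variables and $q|\mathcal G|$ constraints, each of bit length $\mathrm{poly}(I,N)$. A depth-first traversal of $\mathcal G$ checks all constraints in time $|\mathcal G|\,\mathrm{poly}(I,N)$. By (E2), the programs for $p=0$ and $p=k$ can both be solved in time $|\mathcal G|\,\mathrm{poly}(I,N)$. One more traversal finds a minimizing word for each root. ∎

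### A.6 Proof of Corollary 4.6

Let $x=r/g$. If $x\ge1-1/q$, use $h(r)\le\ln q$. Otherwise, choose $\beta>0$ and a constant vector $U$ by
$$e^{-\beta g}=\frac{x}{(1-x)(q-1)},\qquad(1-\alpha)U\equiv-\ln(1-x).$$
Then $\sum_ae^{-\ell(s,a)}\le(1-x)\big(1+(q-1)e^{-\beta g}\big)=1$, so this is a code. Its rate is $\beta gx-\ln(1-x)=H_q(x)$.

For $x\le1/2$, the inequality $-(1-x)\ln(1-x)\le x$ gives $H_q(x)\le x\ln(eq/x)$. With $r=k$ and $\varepsilon=k^2/(cg)$, the exponent in Theorem 4.5 is therefore at most $c\ln(eqg/k)$. ∎

### A.7 Proof of Theorem 4.7

**Constants.** Let $A=\{0,\dots,q-1\}$, $x=\min\{k,1-1/q\}$ and $H=H_q(k)=H_q(x)$. Choose a rational $\rho\in(0,x)$ with $H_q(\rho)>(1-\eta/2)H$. When $\rho b$ is an integer, the number of words in $A^b$ with exactly $\rho b$ nonzero letters is
$$\binom b{\rho b}(q-1)^{\rho b}\ge\frac{e^{bH_q(\rho)}}{b+1}.$$
We can therefore fix positive integers $b$ and $d$ such that there are at least $2^d$ such words and
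$$d\ln2\ge(1-\eta/2)Hb.\tag{11}$$
Fix $2^d$ of these words, call them *valid blocks*, and identify them with $\{0,1\}^d$. All these choices depend only on $q$, $k$ and $\eta$.

**Construction.** Take a CNF formula with $n$ variables and $m\ge1$ clauses. By adding a bounded number of unused variables, we may assume that $d$ divides $n$ and that $n$ exceeds any given constant. Let $L=bn/d$.

A word in $A^L$ is *valid* if its $n/d$ consecutive blocks are valid. Valid words correspond bijectively to assignments, and each has exactly $\rho L$ nonzero letters.

For each clause, build a deterministic automaton that reads $L$ letters and accepts exactly the valid words whose assignment satisfies the clause. It stores its position, the letters of the current block, and two flags. One flag records whether all blocks so far were valid, and the other whether the clause is already satisfied. It has $O(L)$ states.

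The baseline MDP consists of a start state $o$, the intermediate states of these automata, and *trap* states $z_0,\dots,z_{q-1}$.

- At $o$, a clause is drawn uniformly at random. The current action and the next $L-1$ actions are fed to its automaton.
- After the $L$th letter, the process returns to $o$ if the automaton accepts. Otherwise it moves to a uniformly random trap state.
- From a trap state, every action leads to a uniformly random trap state.
- Action $a$ costs $\mathbf 1\{a\ne i\}$ at $z_i$, and $\mathbf 1\{a\ne0\}$ at every other state.

This MDP is unit-gap and has $O(mL)$ states. Set $1-\alpha=1/(mL^3)$, so that $\alpha^L\ge1-L^{-2}$. Write $u=(1-\alpha)V_k^*(o)\ge0$.

**Satisfiable formulas.** Repeat the word of a satisfying assignment forever, without sensing. The trap is never entered. Since $1-\alpha^L\ge(1-\alpha)L\alpha^L$,
$$u\le\frac{(1-\alpha)\rho L}{1-\alpha^L}\le\rho\alpha^{-L}\le\rho+2L^{-2}.\tag{12}$$

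**Unsatisfiable formulas.** We first bound the value of the trap. If the agent senses at time $t$, it pays $\alpha^tk$. If it does not, then $X_{t+1}$ is uniform and independent of $A_{t+1}$, so the agent pays $\alpha^{t+1}(1-1/q)$ in conditional expectation at the next step. Summing over $t$,
$$(1-\alpha)V_k^*(z_i)\ge\alpha x.\tag{13}$$

Now follow an optimal policy from $o$. Its behaviour up to its first sensing action is deterministic. Let $\chi=1$ if it senses during the first $L$ steps, and $\chi=0$ otherwise. Let $f$ be the probability that $X_L$ is a trap state. If $\chi=0$, the policy plays a fixed word, which at least one of the $m$ automata rejects. Hence
$$\chi+mf\ge1.\tag{14}$$

Whenever $X_L=o$, the word played was valid, and its undiscounted cost was $\rho L$. Conditionally on the full history up to time $L$, including $X_L$, the continuation is a policy started at $X_L$. It therefore costs at least $V_k^*(X_L)$. Together with (13), this gives
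$$u\ge\alpha^L\Big[(1-\alpha)\big((1-f)\rho L+k\chi\big)+(1-f)u+f\alpha x\Big].$$
Rearranging,
$$(1-\alpha^L)u\ge\alpha^L\Big[(1-\alpha)(\rho L+k\chi)+f\big(\alpha x-u-(1-\alpha)\rho L\big)\Big].\tag{15}$$

We claim that, for large $L$,
$$u\ge\rho+k/L-L^{-2}.\tag{16}$$
We may assume $u<\rho+k/L$. The coefficient of $f$ inside the bracket in (15) is then at least $x-\rho-o(1)$ as $L\to\infty$, uniformly in $m$. For large $L$ it exceeds $k/L^3=(1-\alpha)mk$. By (14), the bracket is therefore at least $(1-\alpha)(\rho L+k)$. Since $1-\alpha^L\le(1-\alpha)L$, we obtain $u\ge\alpha^L(\rho+k/L)$. This implies (16), because $\rho+k/L\le1$ for large $L$.

**Deciding the formula.** Run the assumed algorithm at root $o$ with $\varepsilon=k/L-4L^{-2}$, which is positive for large $L$. Let $y$ be the upper endpoint of its interval. By (12) and (16),
$$y\le\rho+k/L-2L^{-2}\ \text{ if the formula is satisfiable},\qquad y\ge\rho+k/L-L^{-2}\ \text{ otherwise}.$$
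So $y$ decides satisfiability.

If the algorithm returns an $\varepsilon$-optimal policy $\pi$, the same two bounds hold for $y=(1-\alpha)V^\pi(o)$. Steps after time $T$ contribute at most $(1+k)\alpha^T$ to $y$, which is below $L^{-2}/3$ for a suitable $T=O(mL^3\log L)$. The earlier steps involve only the first $T+1$ letters of each word. Their expected cost can be computed in polynomial time by dynamic programming over roots and positions.

Finally, $k/\varepsilon=L+O(1)$, and $I$, $1/\varepsilon$ and $1/(1-\alpha)$ are all polynomial in $n$ and $m$. By (11), the total time is at most
$$e^{(1-\eta)HL}\,\mathrm{poly}(n,m)\le2^{\,n(1-\eta)/(1-\eta/2)}\,\mathrm{poly}(n,m)\le2^{(1-\eta/2)n}\,\mathrm{poly}(n,m).\qquad∎$$
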